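\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\thstar}{\theta^\star}
\newcommand{\ghat}{\widehat g}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\be}{\mathbf e}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
{\large\bf Byzantine-Robust Sparse Gaussian Regression\\ under Arbitrary Blockwise Missingness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract:}
We consider sparse linear regression across $m$ workers that record different, known subsets of the covariates, when up to $b$ workers are Byzantine. Each worker has $n$ observations from a common Gaussian model with well-conditioned covariates, bounded coefficient norm and bounded noise variance. Let $D$ be the smallest number of workers that record a pair of covariates together. For every pattern, uniformly consistent estimation is possible if and only if $D\ge2b+1$. For $b\le D/3$ and $n$ above an explicit threshold, we determine the minimax error of every pattern. Its sampling term is found up to a constant, and its attack term $b/(D\sqrt n)$ up to a factor of order $\sqrt{\log(em/b)}$. In this range each worker sends only $O(\log(em/D))$ gradient-sized vectors per round, for logarithmically many rounds. The main tool is a real-valued gradient code whose weights are bounded uniformly over all patterns. Its decoder enumerates sets of at most $2b$ workers. When $b/D$ is small and local samples are large enough, a polynomial-time decoder works with a larger attack term.
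\end{quotation}

\section{Introduction}

Hospitals that join a common study seldom measure the same variables. One has imaging, another has genotypes, and a third has laboratory tests. Whole columns are then absent at each site, and there may be no complete record anywhere. Wu, Liang and Shi (2026) ask how to estimate a sparse regression when covariates are missing, some workers send arbitrary messages, and only short summaries can be exchanged. They treat entries that are deleted independently with a common probability, and they leave naturally missing data for further work. We study their question when the missing columns form an arbitrary known pattern.

This change removes the fact on which robust aggregation rests. Under independent deletion, every honest worker can estimate the full gradient, so the master can compare reports and trim the extreme ones. Under blockwise missingness, a worker can estimate only part of each gradient coordinate, and different workers estimate different parts. Honest reports disagree even with infinite data, and a false report need not look unusual. It is not clear how many attackers can be tolerated, what they cost in accuracy, or whether they can be handled without transmitting covariance matrices.

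We address all three questions for well-conditioned Gaussian designs with bounded signal and noise. Suppose each of $m$ workers has $n$ records, and the least covered pair of covariates is recorded by $D$ workers. Then $b$ attackers can be tolerated exactly when $D\ge2b+1$. If $b\le D/3$ and $n$ exceeds the threshold in Corollary~\ref{cor:minimax}, the minimax root mean squared error $\cR$ satisfies
\[
c\min\Big\{1,\sqrt{\frac{W_s}{n}}+\frac{b}{D\sqrt n}\Big\}\le\cR\le
C\min\Big\{1,\sqrt{\frac{W_s}{n}}+\frac{b\sqrt{\log(em/b)}}{D\sqrt n}\Big\}.
\]
Here $W_s$, defined in~\eqref{eq:W}, is an explicit function of the sparsity $s$ and the pairwise coverage counts. Both bounds hold for each individual pattern, with constants that do not depend on it. The attack term involves neither the dimension nor the sparsity. To our knowledge, the sampling term is new at this generality even when there are no attackers.

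The method treats overlaps between workers as the redundancy of an error-correcting code. Each worker receives a random signature. Its local moments are weighted so that the signatures cancel in expectation, whatever the covariance matrix is. Any remaining imbalance is due to sampling noise or to false reports. The main step is to show that such weights can be chosen with the same order of magnitude as plain averaging weights, for all patterns at once.

Section~\ref{sec:prelim} reviews earlier work and gives the model. Section~\ref{sec:alg} presents the code, the algorithm and the upper bounds. Section~\ref{sec:accuracy} gives the lower bounds and examples, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material that follows.

\section{Related Work and Preliminaries}\label{sec:prelim}

\subsection{Related Work}

Loh and Wainwright (2012) and Wang et al.\ (2019) study sparse regression with independently missing entries. Risebrow and Berrett (2026) prove matching minimax bounds in two cases: when all pairwise sample sizes have the same order, and when the number of covariate blocks is treated as a constant. They allow sub-Gaussian covariates and unlabeled data, which we do not. Our bounds allow any number of blocks, with unequal coverage. Huang et al.\ (2025) study distributed inference with blockwise missingness. None of these papers allows Byzantine workers.

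For identically distributed workers, Yin et al.\ (2018) and Zhu et al.\ (2023) give statistical guarantees for robust aggregation. Wu, Liang and Shi (2026) combine trimming with a correction for independently missing entries. When honest gradients have different means and only a bound on their dissimilarity is known, an error that does not vanish with the sample size is unavoidable (Karimireddy, He and Jaggi, 2022; Allouah et al., 2023). We avoid this error by using the known cause of the dissimilarity.

The coding idea comes from gradient coding (Tandon et al., 2017) and its Byzantine version (Chen et al., 2018). Jahani-Nezhad and Maddah-Ali (2021) use polynomial codes to show that $2b+1$ copies of each data block suffice under an arbitrary placement. Gaussian matrices appear in the constructions of Tandon et al.\ (2017) and, to improve numerical stability, of Kadhe, Koyluoglu and Ramchandran (2020). In that literature, workers hold exact copies of the data. Here the copies are independent noisy estimates, so the size of the weights determines the statistical error. The algebraic identity behind our code is therefore familiar. What Lemma~\ref{lem:code} adds is a set of weight bounds that hold for all placements.

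Our subset decoder follows the comparison rule of Liu, Gupta and Vaidya (2021). The convex decoder adapts Cand\`es and Tao (2005) and Eldar and Mishali (2009). The outer iteration is hard thresholding at a relaxed sparsity level (Jain, Tewari and Kar, 2014). The lower bounds perturb the covariance and the coefficients together, as in Wang et al.\ (2019), and use the contamination argument of Chen, Gao and Ren (2018).

\subsection{Model and Attacks}

There are $m$ workers and a trusted master, which holds no data. All records are IID from
\begin{equation}\label{eq:model}
\begin{gathered}
Y=X^\top\thstar+\varepsilon,\qquad X\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2)\text{ independent of }X,\\
\kappa I\preceq\Sigma\preceq MI,\qquad \|\thstar\|_0\le s,\qquad \|\thstar\|_2\le1,\qquad\sigma\le1 .
\end{gathered}
\end{equation}
Here $X\in\R^p$, $2\le s\le p$, $0<\kappa\le1/2$ and $M\ge2$. The bounds $s,\kappa,M$ are known, while $\Sigma,\thstar,\sigma$ are not. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and $M$.

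The response is always observed. The positions of the missing covariates are fixed, or are independent of the data and conditioned on. Fix an integer $n\ge1$. Worker $j$ \emph{covers} the pair $(k,l)$ if at least $n$ of its records contain both $X_k$ and $X_l$. Let $U_{kl}$ be the set of workers that cover $(k,l)$, with $k=l$ allowed. These sets are known to all parties.

In a \emph{block pattern}, worker $j$ has exactly $n$ records, each containing the covariates in a set $O_j$. Then $U_{kl}=\{j:k,l\in O_j\}$. The upper bounds hold for general patterns, and the lower bounds hold for every block pattern.

A set $\cB$ of at most $b$ workers is Byzantine, where $b$ is known. These workers see all data and messages and may send anything. In the upper bounds, $\cB$ may depend on the data and change between rounds. In the lower bounds it is fixed in advance.

\subsection{Pairwise Moments and Coverage}

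Give the response the index $0$, set $U_{l0}=U_{ll}$, and let $\Omega$ be the covariance matrix of $(Y,X)$. For $j\in U_{lk}$, let $\widehat\Omega^{(j)}_{lk}$ be the average product of variables $l$ and $k$ over the records of worker $j$ that contain both. With $\tilde u=(-1,u)\in\R^{p+1}$, the population gradient $g(u)=\Sigma(u-\thstar)$ has coordinates
\[
g_l(u)=\sum_{k=0}^p\Omega_{lk}\tilde u_k .
\]
Each term of this sum is available to its own set of workers.

Write $D_{kl}=|U_{kl}|$ and $D=\min_{k,l}D_{kl}$. For $D\ge1$ and $a\in[0,\infty)^p$, define
\begin{equation}\label{eq:W}
\cW(a)=\max_{J\subseteq[p],\,|J|\ge s}\frac{s\log(e|J|/s)}{|J|}\sum_{l\in J}a_l,\qquad
W_s=\max_{k\in[p]}\cW\big(D_{k1}^{-1},\ldots,D_{kp}^{-1}\big).
\end{equation}
We also use
\[
\delta=1-2b/D,\qquad L=s\log(ep/s),\qquad \ell=\log(em/b),
\]
with $\ell=0$ when $b=0$. The definition gives $1/D\le W_s\le L/D$. Finally, $\|v\|_{(s)}$ denotes the Euclidean norm of the $s$ entries of $v$ that are largest in magnitude.

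\section{Algorithm and Theory}\label{sec:alg}

\subsection{A Stable Gradient Code}

An \emph{array} is a vector $y=(y_1,\ldots,y_m)$ with one block $y_j\in\R^K$ per worker. Write $\|y\|_{2,1}=\sum_j\|y_j\|_2$ and $\|y\|_{2,\infty}=\max_j\|y_j\|_2$. Let $\iota$ be the array with every block equal to $(1,0,\ldots,0)^\top$. For a matrix $P=[P_1,\ldots,P_m]$ with $K$ columns per block, $P_V$ collects the blocks in $V\subseteq[m]$. The block $P_j$ is the signature of worker $j$.

\begin{lemma}[Stable code]\label{lem:code}
There are absolute constants $C_0,c_0>0$ with the following property. Let $2b<D\le m$, and let $K$ be the smallest even integer with $K\ge C_0\delta^{-2}\log(em/D)$. Let $P$ have $r=K(b+D/2)$ rows and independent $N(0,1/r)$ entries. With probability at least $1-\{D/(em)\}^D$, all of the following hold.
\begin{enumerate}
\item[(i)] For every $U\subseteq[m]$ with $|U|\ge D$, there is an array $w(U)$ that vanishes outside $U$ and satisfies
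\[
Pw(U)=0,\qquad\langle\iota,w(U)\rangle=1,\qquad\|w(U)\|_{2,\infty}\le12\delta^{-3/2}/|U| .
\]
\item[(ii)] For every $E\subseteq[m]$ with $|E|\le2b$, there is $a_E\in\R^r$ such that $d(E)=\iota-P^\top a_E$ vanishes on $E$ and
\[
\|a_E\|_2\le16\delta^{-1}\sqrt{|E|},\qquad\|P^\top a_E\|_{2,\infty}\le192\delta^{-3/2}.
\]
\item[(iii)] $\|P_V\|_{\op}\le3$ whenever $|V|\le D$. If $b\le c_0D$, then also $\|P_V^\top P_V-I\|_{\op}\le1/16$ whenever $|V|\le2b$.
\end{enumerate}
\end{lemma}

From now on, fix a matrix $P$ with these properties. It may be public, and it depends on the pattern only through $m$ and $D$. Each $w(U)$ and each $a_E$ solves a second-order cone feasibility problem. Parts (i) and (ii) give
\begin{equation}\label{eq:identity}
\sum_{j=1}^m\langle w_j(U),d_j(E)\rangle=1\qquad\text{whenever }|U|\ge D\text{ and }|E|\le2b .
\end{equation}
Only workers in $U\setminus E$ contribute to this sum, and for fixed $\delta$ each contributes $O(1/|U|)$. The products therefore act like averaging weights on $U\setminus E$. Workers apply the first factor without knowing $E$. The master applies the second factor after terms with different sets $U$ have been added together.

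\subsection{Iterative Updates}

The pattern and the code are distributed once. Set $\theta_0=0$ and $\bar s=\min\{p,\ s+\lceil s(4M/\kappa)^2\rceil\}$. Round $t$ has four steps.
\begin{enumerate}
\item The master broadcasts $u=\theta_{t-1}$.
\item Honest worker $j$ returns the $p\times K$ matrix $Z_j$ whose $l$th row is
\[
\sum_{k:\,j\in U_{lk}}\widehat\Omega^{(j)}_{lk}\,\tilde u_k\,w_j(U_{lk})^\top .
\]
\item The master decodes the received matrices into a vector $\ghat\in\R^p$.
\item The master obtains $\theta_t$ by keeping the $\bar s$ entries of $u-\ghat/M$ that are largest in magnitude and setting the others to zero.
\end{enumerate}
Each worker thus sends $K$ vectors per round, and $K$ does not depend on $p$, $s$ or $n$. Sending the relevant columns of the local moment matrix would take order $s$ vectors instead. There are two choices for step 3.

\medskip\noindent\textit{Subset decoder.} For $|E|\le2b$, put $\ghat_E=\sum_jZ_jd_j(E)$, which ignores the workers in $E$. For $|F|\le b$, put
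\[
\Psi(F)=\max\big\{\|\ghat_E-\ghat_F\|_{(s)}:\ E\supseteq F,\ |E|\le2b\big\}.
\]
Return $\ghat_{\widehat F}$, where $\widehat F$ minimizes $\Psi$. The cost is $m^{O(b)}$ times a polynomial in $m$ and $p$.

\medskip\noindent\textit{Convex decoder.} Define the seminorm $\Phi(y)=\max_j\|P_j^\top Py\|_2$. For each coordinate $l$, let $z$ be the array formed by the $l$th rows of the received matrices, and set
\[
\widehat o\in\arg\min_y\big\{\|y\|_{2,1}+3b\,\Phi(z-y)\big\},\qquad \ghat_l=\langle\iota,z-\widehat o\rangle .
\]
This takes $p$ second-order cone programs, each of size polynomial in $m$.

\subsection{Sparse Convergence}

Let $\rho=1-\kappa/(2M)$.

\begin{theorem}[Subset decoding]\label{thm:upper}
Assume~\eqref{eq:model} and $D\ge2b+1$. Let $\tau\ge1$ and suppose
\begin{equation}\label{eq:size}
nD\ge C\delta^{-6}(L+b\ell+\tau).
\end{equation}
With probability at least $1-4e^{-\tau}$, for all attacks and all $t\ge0$, the iterates based on the subset decoder satisfy
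\begin{equation}\label{eq:upper}
\|\theta_t-\thstar\|_2\le\rho^t+C\delta^{-3}\left\{\sqrt{\frac{W_s}{n}}+\frac bD\sqrt{\frac\ell n}+\sqrt{\frac\tau{nD}}+\frac{L+b\ell}{nD}\right\}.
\end{equation}
\end{theorem}

Condition~\eqref{eq:size} compares the sparsity with the pooled count $nD$. No worker needs enough data to estimate $\thstar$ alone. At the extreme value $D=2b+1$ we have $\delta=1/D$, so both $K$ and the factor $\delta^{-3}$ grow only polynomially in $b$.

\begin{theorem}[Convex decoding]\label{thm:convex}
Under the conditions of Theorem~\ref{thm:upper}, put $\ell_*=\log(emp)+\tau$. Suppose also that $1\le b\le c_0D$ and $n\ge C(1+b^2s^2/D^2)\ell_*$. With probability at least $1-6e^{-\tau}$, for all attacks and all $t\ge0$, the iterates based on the convex decoder satisfy
\[
\|\theta_t-\thstar\|_2\le\rho^t+C\left\{\sqrt{\frac{W_s}{n}}+\frac bD\sqrt{\frac{s\ell_*}n}+\sqrt{\frac\tau{nD}}+\frac{L}{nD}\right\}.
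\]
\end{theorem}

\section{Statistical Accuracy}\label{sec:accuracy}

\subsection{Minimax Error}

For a given block pattern, let
\[
\cR=\inf\sup\big(\E\|\widehat\theta-\thstar\|_2^2\big)^{1/2}.
\]
The infimum is over all protocols, including those that transmit the raw data. The supremum is over the model~\eqref{eq:model}, over fixed sets of at most $b$ Byzantine workers, and over their strategies.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every block pattern and every $n\ge1$:
\begin{enumerate}
\item[(i)] if $D\le2b$, then $\cR\ge c$;
\item[(ii)] if $D\ge2b+1$, then $\cR\ge c\min\big\{1,\sqrt{W_s/n}+b/(D\sqrt n)\big\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Breakdown and minimax error]\label{cor:minimax}
Consider any block pattern.
\begin{enumerate}
\item[(i)] With all other parameters fixed, $\cR\to0$ as $n\to\infty$ if and only if $D\ge2b+1$.
\item[(ii)] If $D\ge\max\{3b,1\}$ and $n\ge\max\{\ell,\ L^2/(D^2W_s)\}$, then
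\[
c\min\Big\{1,\sqrt{\frac{W_s}n}+\frac b{D\sqrt n}\Big\}\le\cR\le
C\min\Big\{1,\sqrt{\frac{W_s}n}+\frac{b\sqrt\ell}{D\sqrt n}\Big\}.
\]
The upper bound is attained by running $\lceil C\log(enD)\rceil$ rounds with the subset decoder and projecting onto the unit ball. Each worker sends $O(\log(em/D))$ vectors per round.
\end{enumerate}
\end{corollary}

The two bounds in (ii) agree up to a constant when $b\sqrt\ell\le D\sqrt{W_s}$, which includes $b=0$, and when $b$ is a fixed fraction of $m$. Both depend on the pattern only through the pairwise counts $D_{kl}$. Within this range, overlaps of three or more covariates can change the minimax error by at most a factor of order $1+\sqrt\ell$.

\subsection{Examples}

\noindent\textit{Balanced coverage.} If all $D_{kl}$ with $k\ne l$ are of order $D$, then $W_s\asymp L/D$. The sampling term is $\sqrt{s\log(ep/s)/(nD)}$, and the sample-size condition becomes $n\ge\ell$ and $nD\gtrsim s\log(ep/s)$.

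\medskip\noindent\textit{One scarce pair.} Suppose one pair is covered by $D$ workers and every other pair by at least $m/2$. Then $W_s\asymp1/D+L/m$. The scarce pair determines how many attackers can be tolerated, but it adds only $1/(nD)$ to the squared sampling error.

\medskip\noindent\textit{No disjoint teams.} A simpler strategy would divide the workers into teams that each cover all pairs, and then compare the teams. This can be impossible. Let $m$ be divisible by four, and create one covariate for each set of $3m/4$ workers, recorded by exactly that set. Then $D=m/2$. Any $m/2$ workers split into two groups of size $m/4$, and each group lacks one covariate, so none of these workers covers that pair. Every covering team therefore has more than $m/2$ members, and no two teams are disjoint. Theorem~\ref{thm:upper} still tolerates every $b<m/4$, and for $b\le m/6$ it uses a bounded number of vectors per round.

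\medskip\noindent\textit{Independently missing entries.} Suppose each worker has at least $n_0$ records and each entry is observed independently with probability $q$, where $n_0q^2\ge C\log(emp)$. By a Chernoff bound, with high probability every worker covers every pair at level $n=\lceil n_0q^2/2\rceil$. Thus $D=m$, and the masks need not be disclosed. For $b\le m/3$ and $mn_0q^2\ge CL$, Theorem~\ref{thm:upper} with $\tau=L$ gives an error of order
\[
\sqrt{\frac{s\log(ep/s)}{mn_0q^2}}+\frac bm\sqrt{\frac{\log(em/b)}{n_0q^2}} .
\]
Wu, Liang and Shi (2026) allow sub-Gaussian covariates and track the noise and signal levels separately. Their sufficient conditions require $n_0q^2$ of order at least $s^2\log(mp)$, and their attack term has $\sqrt{s\log(mp)}$ in place of $\sqrt{\log(em/b)}$.

\section{Discussion}\label{sec:disc}

Robust aggregation does not require honest workers to estimate the same quantity. In the model studied here, it is enough that each term of the gradient can be estimated by $2b+1$ of them. A code with bounded weights turns this redundancy into a protocol with short messages, and with nearly minimax error when $b\le D/3$ and $n$ is large enough.

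Several gaps remain. We do not remove the factor $\sqrt{\log(em/b)}$, and we do not claim that the powers of $\delta$ or the value of $K$ are optimal. The decoder with a dimension-free attack term takes time exponential in $b$. Constants have not been optimized, and no numerical study is reported. The upper bounds use Gaussianity only through the Hanson--Wright inequality. By contrast, a common population and a known pattern are essential to the construction, since the signatures cancel only when all workers covering a pair estimate the same moment.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Notation and Standard Results}

Write $\cS$ for the support of $\thstar$, $\be_k$ for a coordinate vector, and $\odot$ for the coordinatewise product. For an array $y$, $y_V$ keeps the blocks in $V$ and sets the others to zero. Besides the inequalities of Pinsker, Assouad and Fano (Tsybakov, 2009), we use the following facts.

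\begin{enumerate}
\item[(F1)] (Davidson and Szarek, 2001.) Let $G$ be an $r\times N$ standard Gaussian matrix and $x>0$. With probability at least $1-2e^{-x^2/2}$, every unit vector $y$ satisfies $\big|\|Gy\|_2-\sqrt r\big|\le\sqrt N+x$.

\item[(F2)] (Dasgupta and Gupta, 2003.) The projection of a fixed unit vector onto a uniformly random $N_0$-dimensional subspace of $\R^N$ has squared norm at least $N_0/(2N)$, with probability at least $1-e^{-N_0/12}$.

\item[(F3)] (Hanson--Wright; Rudelson and Vershynin, 2013.) Let $\zeta$ be centered Gaussian with covariance of operator norm at most $\lambda$, let $H$ be a square matrix, and let $\tau>0$. With probability at least $1-2e^{-\tau}$,
\[
|\zeta^\top H\zeta-\E\zeta^\top H\zeta|\le C\lambda(\|H\|_F\sqrt\tau+\|H\|_{\op}\tau).
\]

\item[(F4)] (Dirksen, 2015, Theorem 3.5.) Suppose a process $(X_v)_{v\in\mathcal V}$ satisfies
\[
\mathbb P\{|X_v-X_{v'}|>\sqrt\tau\,d_2(v,v')+\tau d_1(v,v')\}\le2e^{-\tau}\qquad(\tau>0)
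\]
for metrics $d_1,d_2$. Then for $\tau\ge1$ and fixed $v_0$, with probability at least $1-e^{-\tau}$,
\[
\sup_v|X_v-X_{v_0}|\le C\{\gamma_2(\mathcal V,d_2)+\gamma_1(\mathcal V,d_1)+\sqrt\tau\operatorname{diam}_{d_2}\mathcal V+\tau\operatorname{diam}_{d_1}\mathcal V\}.
\]
Up to absolute constants, $\gamma_2$ is at most the expected supremum of a centered Gaussian process with canonical metric $d_2$, and $\gamma_1$ is at most the integral of the logarithm of the $d_1$ covering numbers (Talagrand, 2014).

\item[(F5)] (Chen, Gao and Ren, 2018.) If $\mathrm{TV}(Q_0,Q_1)\le\epsilon<1$, there are distributions $Q_0',Q_1'$ with $(1-\epsilon)Q_0+\epsilon Q_0'=(1-\epsilon)Q_1+\epsilon Q_1'$.
\end{enumerate}

\section{Proofs of Main Results}

\subsection{Construction of the Code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Put $h=\lceil\delta D/4\rceil$, $r_-=2b+h-1$ and $r_+=D-h+1$. Since $h-1<\delta D/4$,
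\[
r-Kr_-=Kr_+-r=K(\delta D/2-h+1)\ge K\delta D/4 .
\]
Also $KD/2\le r\le KD$ and $r_-<r_+\le D$.

\medskip\noindent\textit{Random events.} By (F1) with $x=\delta\sqrt r/100$, for a fixed $V$ with $|V|\le D$, all unit vectors $y$ satisfy
\begin{equation}\label{eq:sv}
\big|\|P_Vy\|_2-1\big|\le\sqrt{K|V|/r}+\delta/100,
\end{equation}
except with probability $2\exp(-\delta^2KD/40000)$.

For a fixed $V$ with $|V|=r_+$, the kernel of $P_V$ is a uniformly random subspace of $\R^{Kr_+}$ of dimension $N_0=Kr_+-r\ge K\delta D/4$. The distance from $\iota_V$ to the range of $P_V^\top$ is the norm of its projection onto this kernel. Since $\|\iota_V\|_2^2=r_+$, (F2) gives
\begin{equation}\label{eq:dist}
\min_a\sum_{j\in V}\|\iota_j-P_j^\top a\|_2^2\ge\frac{N_0}{2K}\ge\frac{\delta r_+}8,
\end{equation}
except with probability $\exp(-\delta KD/48)$.

There are at most $(em/D)^D$ subsets of $[m]$ of size at most $D$. For large $C_0$, a union bound shows that~\eqref{eq:sv} and~\eqref{eq:dist} hold for all relevant $V$ with the stated probability. The rest of the proof is deterministic.

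\medskip\noindent\textit{Part (iii).} For $|V|\le D$, \eqref{eq:sv} gives $\|P_V\|_{\op}\le1+\sqrt2+0.01\le3$. Take $c_0=10^{-4}$. If $|V|\le2b\le2c_0D$, the right side of~\eqref{eq:sv} is at most $0.03$, and $1.03^2-1<1/16$.

\medskip\noindent\textit{Part (i).} Fix $a\in\R^r$. By~\eqref{eq:dist}, fewer than $r_+$ workers satisfy $\|\iota_j-P_j^\top a\|_2^2<\delta/8$. The number of remaining workers in $U$ is at least
\[
|U|-r_++1=|U|-D+h\ge\delta|U|/4 .
\]
Hence
\[
\min_a\sum_{j\in U}\|\iota_j-P_j^\top a\|_2\ge\frac{\delta|U|}4\sqrt{\frac\delta8}\ge\frac{\delta^{3/2}|U|}{12}.
\]
By the duality formula for the distance to a subspace, the left side is the maximum of $\langle\iota,y\rangle$ over arrays supported on $U$ with $Py=0$ and $\|y\|_{2,\infty}\le1$. Take a maximizer $y$ and set $w(U)=y/\langle\iota,y\rangle$.

\medskip\noindent\textit{Part (ii).} Set $a_\varnothing=0$ and let $E$ be nonempty. If $|V|\le r_-$, then $K|V|/r\le1-\delta/4$. By~\eqref{eq:sv}, the smallest singular value of $P_V$ is then at least $\delta/8-\delta/100\ge\delta/16$.

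Let $y$ be any array and put $N=\|y_{E^c}\|_{2,1}$. Let $V$ consist of $E$ and the $h-1$ largest blocks of $y$ outside $E$, so that $|V|\le r_-$. Every block outside $V$ has norm at most $N/h$. Divide these blocks into groups of $h$ in decreasing order of norm. The first group has Euclidean norm at most $N/\sqrt h$. Each later group has Euclidean norm at most $h^{-1/2}$ times the $\|\cdot\|_{2,1}$ norm of the preceding group. Part (iii) thus gives $\|Py_{V^c}\|_2\le6N/\sqrt h$. Consequently,
\begin{align*}
\langle\iota_E,y\rangle\le\sqrt{|E|}\,\|y_V\|_2
&\le\frac{16\sqrt{|E|}}\delta\Big(\|Py\|_2+\frac{6N}{\sqrt h}\Big)\\
&\le\frac{16\sqrt{|E|}}\delta\|Py\|_2+192\delta^{-3/2}\|y_{E^c}\|_{2,1},
\end{align*}
where we used $|E|/h\le4/\delta$. As a function of $y$, the last expression is the support function of the compact convex set
\[
\big\{P^\top a+y':\ \|a\|_2\le16\delta^{-1}\sqrt{|E|},\ y'_E=0,\ \|y'\|_{2,\infty}\le192\delta^{-3/2}\big\}.
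\]
So $\iota_E$ belongs to this set, say $\iota_E=P^\top a_E+y'$. The blocks of $P^\top a_E$ equal $\iota_j$ on $E$ and $-y'_j$ outside $E$. This proves (ii).
\end{proof}

\subsection{Concentration}

Every worker, Byzantine or not, is assigned records from the model. For an array $y$ and $x\in\R^{p+1}$, define the noise vector $\eta(y,x)\in\R^p$ by
\[
\eta_l(y,x)=\sum_{k=0}^p\sum_{j\in U_{lk}}\big(\widehat\Omega^{(j)}_{lk}-\Omega_{lk}\big)\,x_k\,\langle w_j(U_{lk}),y_j\rangle .
\]
It is linear in each argument and does not depend on the attack. Let
\[
\beta(y)=\max_{|U|\ge D}\Big(\frac1{|U|}\sum_{j\in U}\|y_j\|_2^2\Big)^{1/2}\le\|y\|_{2,\infty}.
\]
A set $U$ with $|U|\ge D$ splits into at most $2|U|/D$ sets of size at most $D$. Lemma~\ref{lem:code}(iii) therefore gives
\begin{equation}\label{eq:beta}
\beta(P^\top a)\le5\|a\|_2/\sqrt D .
\end{equation}

\begin{lemma}[Coded noise]\label{lem:noise}
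Fix an array $y$.
\begin{enumerate}
\item[(i)] For fixed $v\in\R^p$, $x\in\R^{p+1}$ and $\tau>0$, with probability at least $1-2e^{-\tau}$,
\[
|v^\top\eta(y,x)|\le C\delta^{-3/2}\bigg\{\beta(y)\Big(\frac\tau n\sum_{l,k}\frac{v_l^2x_k^2}{D_{lk}}\Big)^{1/2}+\|y\|_{2,\infty}\|v\|_2\|x\|_2\frac\tau{nD}\bigg\}.
\]
\item[(ii)] Let $x^\star=(-1,\thstar)$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$,
\[
\|\eta(y,x^\star)\|_{(s)}\le C\delta^{-3/2}\bigg\{\beta(y)\Big(\sqrt{\frac{W_s}n}+\sqrt{\frac\tau{nD}}\Big)+\|y\|_{2,\infty}\frac{L+\tau}{nD}\bigg\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\zeta_{ji}\sim N(0,\Omega)$ be the complete version of record $i$ at worker $j$, and note that $\|\Omega\|_{\op}\le2M+1$. For $j\in U_{lk}$, let $n_{jlk}\ge n$ count its records that contain variables $l$ and $k$. Then $v^\top\eta(y,x)$ is the centered version of $\sum_{j,i}\zeta_{ji}^\top H_{ji}\zeta_{ji}$. Here
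\[
(H_{ji})_{lk}=v_lx_k\langle w_j(U_{lk}),y_j\rangle/n_{jlk}
\]
if $l\ge1$, $j\in U_{lk}$ and the record contains both variables, and all other entries are zero. With $\Lambda=12\delta^{-3/2}$, Lemma~\ref{lem:code}(i) gives
\[
\sum_{j,i}\|H_{ji}\|_F^2\le\sum_{l,k}\frac{\Lambda^2v_l^2x_k^2}{nD_{lk}^2}\sum_{j\in U_{lk}}\|y_j\|_2^2
\le\frac{\Lambda^2\beta(y)^2}n\sum_{l,k}\frac{v_l^2x_k^2}{D_{lk}}
\]
and
\[
\|H_{ji}\|_{\op}\le\|H_{ji}\|_F\le\frac{\Lambda\|y\|_{2,\infty}\|v\|_2\|x\|_2}{nD}.
\]
Apply (F3) to the stacked records and the block-diagonal matrix with blocks $H_{ji}$.

(ii) Put $\nu_l^2=\sum_{k=0}^p(x^\star_k)^2/D_{lk}$, so that $\nu_l^2\le2/D$. The function $\cW$ is monotone and sublinear, and $D_{l0}\ge D_{l1}$. Hence
\[
W:=\cW(\nu_1^2,\ldots,\nu_p^2)\le\|x^\star\|_2^2W_s\le2W_s .
\]
Order the coordinates so that $\nu_1\ge\cdots\ge\nu_p$. The definition of $\cW$ gives $\sum_{l\le s}\nu_l^2\le W$, and $\nu_l^2\le W/\{s\log(el/s)\}$ for $l>s$. Let $G\sim N(0,I_p)$ and $a=8W/s$. Since $\E(\nu_l^2G_l^2-a)_+\le2\nu_l^2e^{-a/(2\nu_l^2)}$,
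\begin{align*}
\E\|\nu\odot G\|_{(s)}^2&\le W+sa+\sum_{l>s}\E(\nu_l^2G_l^2-a)_+\\
&\le9W+\frac{2W}s\sum_{l>s}\Big(\frac s{el}\Big)^4\le10W .
\end{align*}

Now apply (F4) to $X_v=v^\top\eta(y,x^\star)$, with $v_0=0$ and $\mathcal V$ the set of $s$-sparse vectors in the unit ball. By (i), we may take
\[
d_2(v,v')=\frac{C\beta(y)}{\delta^{3/2}\sqrt n}\|\nu\odot(v-v')\|_2,\qquad
d_1(v,v')=\frac{C\|y\|_{2,\infty}}{\delta^{3/2}nD}\|v-v'\|_2 .
\]
The Gaussian bound just proved controls $\gamma_2$, and $\nu_1^2\le2/D$ controls the $d_2$ diameter. For $\epsilon\le1$, the Euclidean covering number of $\mathcal V$ is at most $\binom ps(3/\epsilon)^s$. Its logarithm has integral at most $CL$, which controls $\gamma_1$.
\end{proof}

\subsection{Outer Recursion}

\begin{lemma}[Inexact hard thresholding]\label{lem:iht}
There is $c_1>0$, depending only on $\kappa$ and $M$, with the following property. If $\|\ghat-g(u)\|_{(s)}\le A+c_1\|u-\thstar\|_2$ in every round, then $\|\theta_t-\thstar\|_2\le\rho^t+CA$ for all $t$.
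\end{lemma}

\begin{proof}
Let $x=u-\ghat/M$, let $J_0$ be the set of retained coordinates, and put $J=J_0\cup\cS$. Then
\[
\theta_t-\thstar=(x-\thstar)_J-x_{\cS\setminus J_0}.
\]
If $\bar s=p$, the last term is zero. Otherwise $J_0\setminus\cS$ has at least $\bar s-s$ coordinates. On each of them $\thstar$ vanishes, and the entry of $x$ is at least as large in magnitude as any discarded entry. So
\[
\|x_{\cS\setminus J_0}\|_2\le\sqrt{\frac s{\bar s-s}}\,\|(x-\thstar)_J\|_2\le\frac\kappa{4M}\|(x-\thstar)_J\|_2 .
\]
Moreover, $x-\thstar=(I-\Sigma/M)(u-\thstar)-\{\ghat-g(u)\}/M$ and $|J|\le Cs$. It follows that
\[
\|\theta_t-\thstar\|_2\le\Big(1-\frac{3\kappa}{4M}\Big)\|u-\thstar\|_2+C\|\ghat-g(u)\|_{(s)} .
\]
Choose $c_1$ with $Cc_1\le\kappa/(4M)$, and iterate from $\|\theta_0-\thstar\|_2\le1$.
\end{proof}

\subsection{Subset Decoding}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a round and let $\eta^*=\max_{|E|\le2b}\|\eta(d(E),\tilde u)\|_{(s)}$. If $E\supseteq\cB$, then $\ghat_E$ gives zero weight to all Byzantine reports, and~\eqref{eq:identity} yields
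\[
\ghat_E=g(u)+\eta(d(E),\tilde u).
\]
Hence $\Psi(\widehat F)\le\Psi(\cB)\le2\eta^*$. Taking $E=\widehat F\cup\cB$ gives
\begin{equation}\label{eq:three}
\|\ghat_{\widehat F}-g(u)\|_{(s)}\le\|\ghat_{\widehat F}-\ghat_E\|_{(s)}+\|\ghat_E-g(u)\|_{(s)}\le3\eta^* .
\end{equation}
Write $\tilde u=x^\star+(0,\Delta)$, where $\Delta=u-\thstar$ has at most $2\bar s$ nonzero entries. We bound the two resulting noise terms on events that depend only on the data.

\medskip\noindent\textit{Noise at the truth.} Recall that $d(E)=\iota-P^\top a_E$. Apply Lemma~\ref{lem:noise}(ii) to $\iota$ at level $\tau$, and to each $P^\top a_E$ at level $\tau+2b\ell$. There are at most $e^{2b\ell}$ sets $E$. By~\eqref{eq:beta} and Lemma~\ref{lem:code}(ii),
\[
\beta(P^\top a_E)\le C\delta^{-1}\sqrt{b/D},\qquad\|P^\top a_E\|_{2,\infty}\le C\delta^{-3/2}.
\]
The factor $\sqrt{b/D}$ multiplies the cost $\sqrt{b\ell/(nD)}$ of the union bound, which makes the attack term linear in $b/D$. With probability at least $1-2e^{-\tau}$,
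\begin{equation}\label{eq:score}
\max_E\|\eta(d(E),x^\star)\|_{(s)}\le C\delta^{-3}\bigg\{\sqrt{\frac{W_s}n}+\frac bD\sqrt{\frac\ell n}+\sqrt{\frac\tau{nD}}+\frac{L+b\ell+\tau}{nD}\bigg\}.
\end{equation}

\medskip\noindent\textit{Noise along sparse errors.} Consider the bilinear form $v^\top\eta(d(E),(0,\Delta))$ for unit vectors $v$ and $\Delta$ with at most $s$ and $2\bar s$ nonzero entries. For each pair of supports, its maximum is at most twice its maximum over $1/4$-nets of the two unit spheres. Over all supports there are at most $e^{CL}$ pairs of net points. Apply Lemma~\ref{lem:noise}(i) at level $CL+2b\ell+\tau$, using $\beta(d(E))\le\|d(E)\|_{2,\infty}\le C\delta^{-3/2}$. With probability at least $1-2e^{-\tau}$, every $2\bar s$-sparse $\Delta$ satisfies
\begin{equation}\label{eq:hess}
\max_E\|\eta(d(E),(0,\Delta))\|_{(s)}\le C\delta^{-3}(\sqrt\chi+\chi)\|\Delta\|_2,\qquad\chi=\frac{L+b\ell+\tau}{nD}.
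\end{equation}

Under~\eqref{eq:size}, the coefficient of $\|\Delta\|_2$ is at most $c_1/3$, and $\tau\le nD$. Combine \eqref{eq:three}--\eqref{eq:hess} and apply Lemma~\ref{lem:iht}.
\end{proof}

\subsection{Convex Decoding}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Here $\delta\ge1/2$ and $K\le C\log(em)$. For an array $y$, let $V_0,V_1,\ldots$ be groups of $b$ blocks in decreasing order of norm, so that $\sum_{i\ge1}\|y_{V_i}\|_2\le\|y\|_{2,1}/\sqrt b$. Lemma~\ref{lem:code}(iii) gives
\begin{align*}
\tfrac{15}{16}\|y_{V_0}\|_2^2\le\|Py_{V_0}\|_2^2
&=\langle Py_{V_0},Py\rangle-\sum_{i\ge1}\langle Py_{V_0},Py_{V_i}\rangle\\
&\le\|y_{V_0}\|_2\Big\{\sqrt b\,\Phi(y)+\frac{\|y\|_{2,1}}{16\sqrt b}\Big\}.
\end{align*}
Therefore
\begin{equation}\label{eq:nsp}
\|y_{\cB}\|_{2,1}\le\sqrt b\,\|y_{V_0}\|_2\le\tfrac{16}{15}\,b\,\Phi(y)+\tfrac1{15}\|y\|_{2,1}.
\end{equation}

Fix a coordinate $l$ and write the received array as $z=\mu+\xi+o$. The array $o$ is supported on $\cB$. The array $\mu=\sum_k\Omega_{lk}\tilde u_kw(U_{lk})$ satisfies $P\mu=0$ and $\langle\iota,\mu\rangle=g_l(u)$. The sampling noise $\xi$ satisfies $\langle y,\xi\rangle=\eta_l(y,\tilde u)$ for every array $y$.

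Now take $y=\widehat o-o$. Optimality of $\widehat o$ gives
\[
\|o+y\|_{2,1}+3b\,\Phi(\xi-y)\le\|o\|_{2,1}+3b\,\Phi(\xi).
\]
We have $\|o+y\|_{2,1}-\|o\|_{2,1}\ge\|y\|_{2,1}-2\|y_{\cB}\|_{2,1}$ and $\Phi(\xi-y)\ge\Phi(y)-\Phi(\xi)$. With~\eqref{eq:nsp}, these imply $\frac{13}{15}\|y\|_{2,1}\le6b\,\Phi(\xi)$. Since $\ghat_l-g_l(u)=\langle\iota,\xi-y\rangle$,
\begin{equation}\label{eq:coord}
|\ghat_l-g_l(u)|\le|\eta_l(\iota,\tilde u)|+7b\,\Phi(\xi).
\end{equation}

Next, $\Phi(\xi)$ is the maximum of $\eta_l(P^\top P_j\omega,\tilde u)$ over workers $j$ and unit vectors $\omega\in\R^K$. These arrays satisfy $\|P^\top P_j\omega\|_{2,\infty}\le9$ and $\beta(P^\top P_j\omega)\le15/\sqrt D$. Apply Lemma~\ref{lem:noise}(i) with $v=\be_l$ at level $C\ell_*$. Take a union bound over $l$, $j$, a $1/2$-net of at most $5^K$ vectors $\omega$, and $x\in\{x^\star,\be_1,\ldots,\be_p\}$. Since $n\ge\ell_*$, linearity in $x$ shows that, with probability at least $1-2e^{-\tau}$,
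\[
\Phi(\xi)\le\frac CD\sqrt{\frac{\ell_*}n}\,\big(1+\|u-\thstar\|_1\big)\qquad\text{for all }l\text{ and }u .
\]
As $\|u-\thstar\|_1\le C\sqrt s\|u-\thstar\|_2$, the last term of~\eqref{eq:coord} contributes at most
\[
C\frac bD\sqrt{\frac{s\ell_*}n}+C\frac{bs}D\sqrt{\frac{\ell_*}n}\,\|u-\thstar\|_2
\]
to $\|\ghat-g(u)\|_{(s)}$. The condition on $n$ makes the second coefficient at most $c_1/2$. The first term of~\eqref{eq:coord} is bounded by Lemma~\ref{lem:noise}(ii) and by~\eqref{eq:hess} with $E=\varnothing$. Lemma~\ref{lem:iht} completes the proof.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $k\in[p]$. Let $v\in\R^p$ satisfy $v_k=0$, $\|v\|_0\le s-1$ and $\|v\|_2\le1/4$. Let $(Y,X)$ be centered Gaussian with
\[
\operatorname{Var}(Y)=1,\qquad\operatorname{Cov}(X,Y)=\be_k/2,\qquad\Sigma_v=I+\be_kv^\top+v\be_k^\top .
\]
The eigenvalues of $\Sigma_v$ lie in $[3/4,5/4]$, and those of the joint covariance lie in $[2/5,8/5]$. The regression coefficient and noise variance are
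\[
\theta_v=\frac{\be_k-v}{2(1-\|v\|_2^2)},\qquad\sigma_v^2=1-\frac1{4(1-\|v\|_2^2)},
\]
so~\eqref{eq:model} holds. Since $v_l=-\theta_{v,l}/\theta_{v,k}$ for $l\ne k$, and $\theta_{v,k}\ge1/2$, we have $\|v-v'\|_2\le3\|\theta_v-\theta_{v'}\|_2$. By nearest-point rounding, it suffices to prove lower bounds for estimating $v$ over finite families.

Let $Q^j_v$ be the law of the data of worker $j$. For centered Gaussian laws with covariance eigenvalues in $[2/5,8/5]$, the Kullback--Leibler divergence is at most a constant times the squared Frobenius distance between the covariances. Thus
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q^j_v,Q^j_{v'})\le Cn\sum_{l:\,j\in U_{kl}}(v_l-v'_l)^2 .
\end{equation}
For the pooled data, the divergence is at most $Cn\sum_lD_{kl}(v_l-v_l')^2$.

\medskip\noindent\textit{Breakdown.} Choose $k\ne l$ with $D_{kl}=D$, and compare $v=0$ with $v=\be_l/4$. Workers outside $U_{kl}$ have the same law in both cases. If $D\le2b$, split $U_{kl}$ into sets $\cB_0$ and $\cB_1$, each of size at most $b$. When $v=0$, let the workers in $\cB_0$ follow the protocol on simulated data from $v=\be_l/4$. When $v=\be_l/4$, let those in $\cB_1$ follow it on simulated data from $v=0$. The two transcripts have the same law, which proves (i).

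\medskip\noindent\textit{Attack term.} Let $D>2b\ge2$ and keep the same pair. Put $\epsilon=b/(8D)$, and compare $v=0$ with $v=\alpha\be_l$, where $\alpha=c\epsilon/\sqrt n$. By~\eqref{eq:kl} and Pinsker's inequality, the two laws at each worker in $U_{kl}$ are within total variation $\epsilon$. Make each of these workers Byzantine independently with probability $\epsilon$, and let it follow the protocol on data from the distribution given by (F5).

The two transcripts again have the same law. Under one of the two hypotheses, the error in $v$ is therefore at least $\alpha/2$ with probability at least $1/2$. By Markov's inequality, more than $b$ workers are selected with probability at most $1/8$. So for some fixed set of at most $b$ workers, the error is at least $\alpha/2$ with probability at least $3/8$. This gives $\cR\ge cb/(D\sqrt n)$.

\medskip\noindent\textit{Sampling term.} Now let all workers be honest, and choose $k$ to attain the maximum in $W_s$. Put $\nu_l^2=1/D_{kl}$ and relabel the coordinates so that $\nu_1\ge\cdots\ge\nu_p$. Since $D_{kk}\ge D_{kl}$, we may place $k$ last. Define
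\[
V=\sum_{l<s}\nu_l^2,\qquad V'=\max_{s\le i\le p}s\,\nu_i^2\log(ei/s).
\]
Because $s\ge2$, we have $\sum_{l\le s}\nu_l^2\le2V$. For $i\ge s$,
\[
\sum_{s<l\le i}\nu_l^2\le\frac{V'}s\sum_{s<l\le i}\frac1{\log(el/s)}\le\frac{CV'i}{s\log(ei/s)},
\]
as one sees by splitting the sum at $\sqrt{si}$. Together with $s\log(ei/s)\le i$, this gives $W_s\le C(V+V')$.

First take $v_l=\pm\alpha\nu_l$ for $l<s$ and $v_l=0$ otherwise, where $\alpha^2=c\min\{1/n,1/V\}$. Changing one sign gives a pooled divergence of at most $Cn\alpha^2$. For small $c$, Assouad's lemma gives $\cR^2\ge c\min\{V/n,1\}$.

Next let $i$ attain the maximum in $V'$, and let $C_1$ be a large absolute constant. If $i\le C_1s$, then $V'\le CV$ and nothing more is needed. Otherwise there is a family of $(s-1)$-subsets of $[i-1]$ with pairwise symmetric differences at least $(s-1)/2$ and log cardinality at least $cs\log(ei/s)$ (Massart, 2007, Lemma 4.10). Let $v$ be $\alpha$ times the indicator of such a subset, where
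\[
\alpha^2=c'\min\{\nu_i^2\log(ei/s)/n,\ 1/s\}.
\]
Pooled divergences are at most $Cns\alpha^2/\nu_i^2\le Cc's\log(ei/s)$. For small $c'$ and large $C_1$, Fano's inequality gives $\cR^2\ge c\min\{V'/n,1\}$.

Hence $\cR^2\ge c\min\{W_s/n,1\}$. Together with the attack term, this proves (ii).
\end{proof}

\subsection{Minimax Error}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, take $t=\lceil C\log(enD)\rceil$, so that $\rho^t\le(nD)^{-1/2}$. Let $\widehat\theta$ be the projection of $\theta_t$ onto the unit ball. Projection does not increase the error, and $\|\widehat\theta-\thstar\|_2\le2$. Part (i) follows from Theorem~\ref{thm:upper} with $\tau=\log n$.

For (ii) we have $\delta\ge1/3$. Put
\[
A=\sqrt{\frac{W_s}n}+\frac bD\sqrt{\frac\ell n}+\frac{L+b\ell}{nD}.
\]
For every $\tau\ge1$, the error is at most $C\{A+\sqrt{\tau/(nD)}\}$ with probability at least $1-4e^{-\tau}$. This follows from~\eqref{eq:upper} when~\eqref{eq:size} holds. When~\eqref{eq:size} fails, the bound exceeds $2$ for large enough $C$. Integrating over $\tau$ and using $1/D\le W_s$ gives $\cR\le C\min\{1,A\}$. Finally, the condition on $n$ gives $L/(nD)\le\sqrt{W_s/n}$ and $b\ell/(nD)\le(b/D)\sqrt{\ell/n}$.
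\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R. and Rizk, G. (2023). Robust distributed learning: tight error bounds and breakdown point under data heterogeneity. arXiv:2309.13591.

Cand\`es, E. J. and Tao, T. (2005). Decoding by linear programming. \textit{IEEE Trans. Inform. Theory} \textbf{51}.

Chen, L., Wang, H., Charles, Z. and Papailiopoulos, D. (2018). DRACO: Byzantine-resilient distributed training via redundant gradients. \textit{ICML}.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \textit{Ann. Statist.} \textbf{46}.

Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \textit{Random Structures Algorithms} \textbf{22}.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \textit{Handbook of the Geometry of Banach Spaces}, Vol. I. North-Holland.

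Dirksen, S. (2015). Tail bounds via generic chaining. \textit{Electron. J. Probab.} \textbf{20}.

Eldar, Y. C. and Mishali, M. (2009). Robust recovery of signals from a structured union of subspaces. \textit{IEEE Trans. Inform. Theory} \textbf{55}.

Huang, J., Wang, H., Lei, Y. and Chen, Y. (2025). Efficient semiparametric inference for distributed data with blockwise missingness. arXiv:2508.16902.

Jahani-Nezhad, T. and Maddah-Ali, M. A. (2021). Optimal communication-computation trade-off in heterogeneous gradient coding. \textit{IEEE J. Sel. Areas Inform. Theory} \textbf{2}.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \textit{NeurIPS}.

Kadhe, S., Koyluoglu, O. O. and Ramchandran, K. (2020). Communication-efficient gradient coding for straggler mitigation in distributed learning. \textit{ISIT}.

Karimireddy, S. P., He, L. and Jaggi, M. (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. \textit{ICLR}.

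Liu, S., Gupta, N. and Vaidya, N. H. (2021). Approximate Byzantine fault-tolerance in distributed optimization. \textit{PODC}.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \textit{Ann. Statist.} \textbf{40}.

Massart, P. (2007). \textit{Concentration Inequalities and Model Selection}. Springer.

Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \textit{Electron. Commun. Probab.} \textbf{18}.

Talagrand, M. (2014). \textit{Upper and Lower Bounds for Stochastic Processes}. Springer.

Tandon, R., Lei, Q., Dimakis, A. G. and Karampatziakis, N. (2017). Gradient coding: avoiding stragglers in distributed learning. \textit{ICML}.

Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

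Wang, Y., Wang, J., Balakrishnan, S. and Singh, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. \textit{J. Multivariate Anal.} \textbf{174}.

Wu, X., Liang, R. and Shi, J. Q. (2026). Byzantine-robust sparse regression with missing covariates. arXiv:2610.35321.

Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust distributed learning: towards optimal statistical rates. \textit{ICML}.

Zhu, B., Wang, L., Pang, Q., Wang, S., Jiao, J., Song, D. and Jordan, M. I. (2023). Byzantine-robust federated learning with optimal statistical rates. \textit{AISTATS}.

\endgroup
\end{document}
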